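# Proximal Steps without Proximal Operators: Amortized Cutting Planes for Optimization with Composite Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization over $\mathbb R^d$ of a $\mu$-strongly convex average of $n$ convex $L$-smooth losses plus a regulariser with $K$ convex Lipschitz components. Fast methods for this problem rely on proximal operators, and computing a proximal step from subgradients by cutting planes costs about $d$ oracle calls. We show that this price has to be paid only once per run. Our main tool answers an arbitrary adaptive sequence of proximal requests, for all components together, from one shared log-concave distribution. It yields a method that reaches expected error $\epsilon$ with $\mathcal O((n+\sqrt{nL/\mu})\log\frac1\epsilon)$ loss gradients and $\tilde{\mathcal O}(d+K)+\mathcal O(G\sqrt{K/(\mu\epsilon)})$ component values and subgradients in expectation, where $G$ is the average Lipschitz constant. Up to logarithms and the additive $d$, these are the optimal dimension-free bounds for methods that have proximal operators. For a nonsmooth average of $K\le d$ functions on a ball of radius $R$, we also determine the subgradient complexity of randomized linear-span methods: with $X=GR/\epsilon$ large, it is $\min\{X^2,\ d+\sqrt KX,\ Kd\}$ up to a logarithmic factor. All bounds count oracle calls only, and the method uses exact moments of explicit log-concave densities.

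## Introduction

Structured learning models are commonly fitted by solving

$$\min_{x\in\mathbb R^d}F(x)=f(x)+r(x)=\frac1n\sum_{i=1}^nf_i(x)+\sum_{k=1}^Kw_kr_k(x),\tag{1}$$

where the losses $f_i$ are convex and $L$-smooth, $f$ is $\mu$-strongly convex, and each $r_k$ is convex and $L_k$-Lipschitz. Overlapping group penalties (Jacob, Obozinski, and Vert 2009) and graph-guided fusion penalties (Kim and Xing 2009) are familiar sources of such regularisers. We write $\kappa=L/\mu$ and $G=\sum_kw_kL_k$.

How fast (1) can be solved depends on how $r$ is accessed. Given the proximal operator of $r$, accelerated variance reducing (VR) methods use $\mathcal O((n+\sqrt{n\kappa})\log\frac1\epsilon)$ gradients (Allen-Zhu 2017). When only the components have proximal operators, one can average them (Yu 2013). Liu et al. (2019) combine this proximal average with VR and a decreasing stepsize. Their bound is $\mathcal O(n\log\frac1\epsilon+m_0/\epsilon)$, where $m_0$ is the initial epoch length, and each inner iteration calls all $K$ operators. For the nonsmooth sum by itself, the optimal dimension-free number of proximal calls at small $\epsilon$ is $\tilde\Theta(K+G\sqrt{K/(\mu\epsilon)})$ (Woodworth and Srebro 2016).

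Much less is available when the components supply only subgradients. Gradient sliding (Lan 2016) needs $\mathcal O(G^2/(\mu\epsilon))$ of them. A cutting plane method applied to $F$ evaluates every loss and every component $\tilde{\mathcal O}(d)$ times. Nesting a cutting plane method inside a proximal method multiplies the number of proximal calls by $\tilde{\mathcal O}(d)$.

In this paper, we turn that product into a sum. The results are as follows.

- **Amortized proximal steps (Theorem 1).** For convex Lipschitz components, a deterministic procedure reproduces the summed inequality that proximal steps satisfy, up to constants and a tunable error. Each step makes two subgradient calls. All further calls are charged to one budget shared by all steps and components.
- **Composite regularization (Corollary 1).** Problem (1) is solved with $\mathcal O((n+\sqrt{n\kappa})\log\frac1\epsilon)$ gradients and $\tilde{\mathcal O}(d+K)+\mathcal O(G\sqrt{K/(\mu\epsilon)})$ component subgradients.
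- **Linear convergence (Corollary 2).** The same gradient count is attained with $\mathcal O((d+\sqrt\kappa)\log\frac1\epsilon)$ subgradients of the whole of $r$. Nesting gives $\tilde{\mathcal O}(d\sqrt\kappa)$.
- **Nonsmooth sums (Corollary 3, Theorem 3).** Minimizing $r$ on a ball of radius $R$ takes $\tilde{\mathcal O}(d+K)+\mathcal O(\sqrt KX)$ component subgradients, where $X=GR/\epsilon$. When $\sqrt KX\le d\le X^2$, this is optimal up to a logarithm among all randomized algorithms, so a sum of $K$ functions is no harder than a single function. For $K\le d$ we also settle the complexity of linear-span methods up to a logarithm.

For example, take $K=\sqrt d$ and $X=d^{3/4}$. The stochastic subgradient and cutting plane bounds are both about $d^{3/2}$, whereas ours is $\tilde{\mathcal O}(d)$.

Errors and call counts in the corollaries are in expectation, and the problem constants are assumed known. Like the method of centers of gravity, our procedure computes moments of explicit distributions exactly. We make no claim about its running time or storage.

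The paper first states the assumptions and reviews the tools we use. It then presents the two algorithms with their analysis, proves the lower bounds, and concludes.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. The minimizer of $F$ is $x^*$, and $F^*=F(x^*)$. KL denotes the Kullback–Leibler divergence, and $\tilde{\mathcal O}$ hides logarithmic factors.

## Background and Related Work

### Problem Formulation

We consider (1) with $w_k>0$ and $\sum_kw_k=1$, under the following assumptions.

**Assumption 1.** *Each $f_i$ is convex and has an $L$-Lipschitz gradient.*

**Assumption 2.** *The average $f$ is $\mu$-strongly convex, with $\mu>0$.*

**Assumption 3.** *Each $r_k$ is convex and $L_k$-Lipschitz on $\mathbb R^d$, with $L_k>0$.*

A *gradient call* returns one $\nabla f_i(x)$. A *subgradient call* to a convex function returns its value at $x$ and a subgradient there, selected by an arbitrary fixed rule. We are given $x^0$ and a bound $\Delta\ge F(x^0)-F^*$. For instance, $\Delta=\|g\|^2/(2\mu)$ works for any $g\in\partial F(x^0)$.

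### Variance Reducing Stochastic Methods

SVRG (Johnson and Zhang 2013) corrects a sampled gradient at $y$ by the corresponding gradient at a snapshot $\tilde x$. Its variance is controlled by the following consequence of Assumption 1 (Nesterov 2004, Theorem 2.1.5):

$$\frac1n\sum_i\|\nabla f_i(y)-\nabla f_i(\tilde x)\|^2\le2L\big[f(\tilde x)-f(y)-\langle\nabla f(y),\tilde x-y\rangle\big].\tag{2}$$

Katyusha (Allen-Zhu 2017) cancels the right-hand side by mixing the snapshot into each iterate, and we treat $f$ in the same way. For $r$ we keep one correction vector per component, as Point-SAGA does (Defazio 2016). We bound the objective by comparing with the steps that unsampled components would have taken, a device also used by Alacaoglu, Fercoq, and Cevher (2022).

### Proximal Steps

Let $\ell_1,\dots,\ell_N$ be convex, and let $x_{t+1}=z_t$ minimize $\ell_t(x)+\frac\lambda2\|x-x_t\|^2$. Summing the optimality conditions gives, for every $u$,

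$$\sum_t\Big[\ell_t(z_t)-\ell_t(u)+\frac\lambda2\|z_t-x_t\|^2\Big]\le\frac\lambda2\|u-x_1\|^2.\tag{3}$$

Many convergence proofs use the proximal operator only through (3). We therefore reproduce (3) directly, without approximating the individual proximal points.

### Cutting Planes

The method of centers of gravity minimizes one Lipschitz convex function on a ball with $\mathcal O(d\log\frac1\epsilon)$ calls (Levin 1965; Nemirovski and Yudin 1983). If component $k$ of a sum depends on only $d_k$ coordinates, $\tilde{\mathcal O}(\sum_kd_k)$ component calls suffice (Dong et al. 2022). That bound is strong for small groups or edges, but becomes $Kd$ for general components.

We use centroids of strongly log-concave densities. Bubeck et al. (2020) use such centroids to combine volume reduction with small movement when chasing nested convex bodies. Our free energy argument is that of continuous exponential weights (van der Hoeven, van Erven, and Kotłowski 2018), with curvature added as in McMahan (2011). The new ingredient is a way of adding each loss under which every extra oracle call pays for itself while the quadratic term of (3) is retained.

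We need four standard facts.

- **(F1)** Marginals of log-concave densities are log-concave (Prékopa 1973).
- **(F2)** A half-space containing the mean of a log-concave density has probability at least $1/e$ (Lovász and Vempala 2007).
- **(F3)** If $Z\ge0$ has a log-concave density, then $\mathbb EZ^j\le j!\,(\mathbb EZ)^j$ for integers $j\ge1$ (Karlin, Proschan, and Barlow 1961).
- **(F4)** If $-\log p$ is $\alpha$-strongly convex, then $\mathrm{KL}(p'\|p)\ge\frac\alpha2\|\mathbb E_{p'}x-\mathbb E_px\|^2$. This follows from Talagrand's inequality (Otto and Villani 2000).

## Centroid Based Variance Reducing Stochastic Methods

### The Centroid Proximal Step

Let $h_1,\dots,h_K$ be convex and $M$-Lipschitz on $\mathbb R^d$. Fix $x_1\in\mathbb R^d$, a curvature $\lambda_0>0$ and a temperature $\tau>0$.

In round $t$, the procedure announces an *anchor* $x_t$. It then receives a *request* $(k_t,a_t,g_t,\lambda_t)$, with $a_t>0$, $g_t\in\mathbb R^d$ and $\lambda_t\ge0$, and returns a point $z_t$. We put

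$$\ell_t(x)=a_th_{k_t}(x)+\langle g_t,x\rangle,\qquad\Lambda_t=\lambda_0+\dots+\lambda_t.$$

The state consists of a function $\Phi$ of $(x,\xi)\in\mathbb R^d\times\mathbb R^K$ and a polyhedron $P$ containing

$$E=\{(x,\xi):\xi_k\ge h_k(x)\text{ for all }k\}.$$

The state defines a log-concave density $p\propto e^{-\Phi/\tau}\mathbf 1_P$. We call its mean the *centroid*, and the anchor is the $x$-part of the centroid.

Initially we make $K$ calls to obtain affine minorants $\underline h_k$ tangent to $h_k$ at $x_1$. With $\omega=\sqrt{\lambda_0\tau d}/(KM)$, we set

$$P=\{\xi_k\ge\underline h_k(x)\text{ for all }k\},\qquad\Phi=\frac{\lambda_0}2\|x-x_1\|^2+\omega\sum_k\big(\xi_k-\underline h_k(x)\big).\tag{4}$$

The initial $x$-marginal is Gaussian with mean $x_1$, so $x_1$ is the first anchor.

The subroutine **Repair**$(k)$ takes the centroid $(\bar x,\bar\xi)$ and calls $h_k$ at $\bar x$, obtaining a subgradient $v$. It stops if $h_k(\bar x)\le\bar\xi_k$. Otherwise it adds the *cut* $\xi_k\ge h_k(\bar x)+\langle v,x-\bar x\rangle$ to $P$ and repeats. Cuts preserve $E\subseteq P$.

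**Algorithm 1** Centroid Proximal (CP) step for the request $(k_t,a_t,g_t,\lambda_t)$

1. Add $\frac{\lambda_t}2\|x-x_t\|^2$ to $\Phi$. Let $\varphi(x,\xi)=a_t\xi_{k_t}+\langle g_t,x\rangle$.
2. Run Repair$(k_t)$ and let $c_0$ be the resulting centroid.
3. For $j=1,2,\dots$, until $s_1+\dots+s_j=1$:
   - Let $s_j$ be the largest $s\le1-\sum_{i<j}s_i$ with $s\,\mathbb E_p|\varphi-\mathbb E_p\varphi|\le\tau/10$.
   - Add $s_j\varphi$ to $\Phi$, run Repair$(k_t)$, and let $c_j$ be the resulting centroid.
   - Set $c_j'=c_j$ if this repair made no cut, and $c'_j=c_{j-1}$ otherwise.
4. Let $J$ be the last index. Choose $i\in\{0,\dots,J\}$ for which the $x$-part of $c_i$ is farthest from $x_t$, and put $\sigma=s_1+\dots+s_i$.
5. Return the $x$-part $z_t$ of $\ c=\frac12\sum_{j=1}^Js_jc'_j+\frac12\big(\sigma c_i+(1-\sigma)c_J\big)$.

Adding $\varphi$ all at once could push the centroid far outside $E$, and many cuts might then be spent just bringing it back. Step 3 prevents this by adding $\varphi$ in portions whose effect is controlled by the next lemma.

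**Lemma 1.** *Let $p$ be log-concave and $Y$ affine, with $\mathbb E_pY=0$ and $\mathbb E_p|Y|\le1/10$. Then $\mathbb E_pe^{-Y}\le1.021$. If $\mathbb E_p|Y|=1/10$ and $p'\propto e^{-Y}p$, then $\mathrm{KL}(p'\|p)\ge1/1000$.*

*Proof.* Let $\theta=\mathbb EY_+=\mathbb EY_-\le1/20$. We may assume $\theta>0$. By (F1) and (F2), $Y$ is log-concave and takes each sign with probability at least $1/e$. Applying (F3) conditionally on each sign gives $\mathbb EY_\pm^j\le j!\,\theta(e\theta)^{j-1}$. Since

$$e^{-Y}\le1-Y+\tfrac12Y_+^2+\sum_{j\ge2}Y_-^j/j!,$$

we get $\mathbb Ee^{-Y}\le1+e\theta^2+e\theta^2/(1-e\theta)\le1.021$.

Now let $\theta=1/20$ and $q=p(Y<0)$. Then $\mathbb E[e^{-Y}\mathbf 1_{Y<0}]\ge q+\theta$, so

$$p'(Y<0)-q\ge\frac{0.05-0.021q}{1.021}\ge0.028.$$

Pinsker's inequality gives $\mathrm{KL}(p'\|p)\ge2(0.028)^2>1/1000$. □

We now state the main theorem. Let $Q_t\ge2$ be the number of subgradient calls in round $t$, all of which go to $h_{k_t}$.

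**Theorem 1 (CP).** *Let $h_1,\dots,h_K$ be convex and $M$-Lipschitz. For any $N$ requests, each possibly depending on earlier anchors and answers, every round terminates. Moreover, for every $u\in\mathbb R^d$,*

$$\sum_{t=1}^N\Big[\ell_t(z_t)-\ell_t(u)+\frac{\Lambda_{t-1}}4\|z_t-x_t\|^2+\frac{\tau(Q_t-2)}{2000}\Big]\le\lambda_0\|u-x_1\|^2+\sum_{t=1}^N\frac{\lambda_t}2\|u-x_t\|^2+\tau V,\tag{5}$$

*where $A=\sum_ta_t$, $\chi=AM/\sqrt{\lambda_0\tau d}$, and*

$$V=3d+\frac d2\log\frac{\Lambda_N}{\lambda_0}+(d+K)\log(1+\chi).$$

With $\lambda_t=0$ for $t\ge1$, this is (3) up to constants and the error $\tau V$. The extra calls appear on the left-hand side, so a convergence proof based on (5) also bounds their number.

*Proof.* Define the free energy $\Psi=-\tau\log\int_Pe^{-\Phi/\tau}$. It is finite, because $\Phi$ is a positive multiple of $\|x\|^2$ plus an affine function with a positive coefficient on each $\xi_k$, and each $\xi_k$ has an affine lower bound on $P$.

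If the state changes to $\Phi'=\Phi+\psi$ and $P'\subseteq P$, then $p'/p=e^{(\Psi'-\Psi-\psi)/\tau}$ on $P'$. Hence

$$\Psi'-\Psi=\mathbb E_{p'}\psi+\tau\,\mathrm{KL}(p'\|p).\tag{6}$$

By (F2), each cut raises $\Psi$ by at least $-\tau\log(1-1/e)\ge0.45\tau$. Let $\Psi_t$ be the free energy after round $t$. We bound $\Psi_t-\Psi_{t-1}$ from below in two ways.

*Paying for the calls.* Let $\nu_j$ be the number of cuts in the repair producing $c_j$, so that $Q_t=\sum_{j=0}^J(\nu_j+1)$. Steps 1 and 2 raise $\Psi$ by at least $0.45\tau\nu_0$. For iteration $j$ of step 3, let $p$ be the density at its start, and put $Y=s_j(\varphi-\varphi(c_{j-1}))/\tau$. There are two cases.

- If $\nu_j=0$, then by (6) the increase is $s_j\varphi(c_j)+\tau\mathrm{KL}(p'\|p)$, where $p'\propto e^{-Y}p$. Unless this is the last iteration, $\mathbb E_p|Y|=1/10$, and Lemma 1 bounds the second term below by $\tau/1000$.
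- If $\nu_j\ge1$, adding $s_j\varphi$ changes $\Psi$ by $s_j\varphi(c_{j-1})-\tau\log\mathbb E_pe^{-Y}$. By Lemma 1, the total increase including the cuts is at least
$$s_j\varphi(c_{j-1})-0.021\tau+0.45\tau\nu_j\ \ge\ s_j\varphi(c_{j-1})+\tau(\nu_j+1)/1000.$$

Summing these bounds gives

$$\Psi_t-\Psi_{t-1}\ge\sum_{j=1}^Js_j\varphi(c'_j)+\frac{\tau(Q_t-2)}{1000}.\tag{7}$$

The same estimates prove termination. After step 1, the potential ranges over $\Phi^\circ+s\varphi$ with $s\in[0,1]$ and $\Phi^\circ$ fixed, while $P$ lies between $E$ and its value at the start of the round. Thus $\Psi$ and the centroid stay bounded during the round. The estimates then allow only finitely many cuts and iterations.

*Paying for the movement.* At the start of the round, $\Phi$ equals $\frac{\Lambda_{t-1}}2\|x\|^2$ plus an affine function. By (F1), the $x$-marginal of $p$ satisfies (F4) with $\alpha=\Lambda_{t-1}/\tau$. Passing to marginals does not increase KL.

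Let $\delta$ be the distance from the $x$-part of $c_i$ to $x_t$. Apply (6) once from the start of the round to the state with centroid $c_i$, and once from there to the end. Dropping nonnegative terms gives

$$\Psi_t-\Psi_{t-1}\ge\sigma\varphi(c_i)+\frac{\Lambda_{t-1}}2\delta^2+(1-\sigma)\varphi(c_J).\tag{8}$$

Every $c_j$ lies in the convex set $\{\xi_{k_t}\ge h_{k_t}(x)\}$, and $c$ is a convex combination of the $c_j$. Therefore $\varphi(c)\ge\ell_t(z_t)$ and $\|z_t-x_t\|\le\delta$. Averaging (7) and (8), we obtain

$$\Psi_t-\Psi_{t-1}\ge\ell_t(z_t)+\frac{\Lambda_{t-1}}4\|z_t-x_t\|^2+\frac{\tau(Q_t-2)}{2000}.\tag{9}$$

*The total budget.* By (4), $e^{-\Psi_0/\tau}=(2\pi\tau/\lambda_0)^{d/2}(\tau/\omega)^K$. Let $A_k=\sum_{t:k_t=k}a_t$. Restricting the final integral to $E$ and integrating out $\xi$ gives

$$e^{-\Psi_N/\tau}\ge\prod_k\frac\tau{\omega+A_k}\int e^{-W(x)/\tau}dx,$$

where

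$$W(x)=\frac{\lambda_0}2\|x-x_1\|^2+\sum_t\Big[\frac{\lambda_t}2\|x-x_t\|^2+\ell_t(x)\Big]+\omega\sum_k(h_k-\underline h_k)(x).$$

Let $Z$ be Gaussian with mean $u$ and covariance $\gamma^2I$, where $\gamma^2=\tau/(\Lambda_N(1+\chi)^2)$. Since $(A+K\omega)M=(1+\chi)\sqrt{\lambda_0\tau d}$,

$$\mathbb EW(Z)\le W(u)+\tfrac12\Lambda_N\gamma^2d+(A+K\omega)M\gamma\sqrt d\le W(u)+\tfrac32\tau d.$$

Jensen's inequality gives

$$-\tau\log\int e^{-W/\tau}\le\mathbb EW(Z)-\frac{\tau d}2\log(2\pi e\gamma^2).$$

Concavity gives $\sum_k\log(1+A_k/\omega)\le K\log(1+\chi)$. Together, these yield

$$\Psi_N-\Psi_0\le W(u)+\tau d+\frac{\tau d}2\log\frac{\Lambda_N}{\lambda_0}+\tau(d+K)\log(1+\chi).$$

The last term of $W(u)$ is at most $2K\omega M\|u-x_1\|\le\frac{\lambda_0}2\|u-x_1\|^2+2\tau d$. Comparing with the sum of (9) proves (5). □

### Accelerated Variance Reduction with Centroid Steps

Suppose that

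$$r=\sum_{k=1}^K\pi_kh_k,\tag{10}$$

where $\pi$ is a positive probability vector and the $h_k$ are convex and $M$-Lipschitz. The corollaries will use different representations of this form, with different numbers of terms.

For $U=(U_1,\dots,U_K)\in(\mathbb R^d)^K$, let $\Pi U$ be the orthogonal projection of $U$ onto $\{b:\sum_k\pi_kb_k=0\}$:

$$(\Pi U)_k=U_k-\frac{\pi_k}{\|\pi\|^2}\sum_j\pi_jU_j.$$

Given $0<\epsilon\le\Delta/2$, put $\beta=\frac18\min\{1,\sqrt{n/\kappa}\}$. Let $S$ be the least integer with $T:=(1+\beta)^S\ge14\Delta/\epsilon$, and set

$$\eta=\frac{(K-1)M^2}\Delta,\qquad H=\log\Big(T+\frac{KT^2M^2}{\mu\Delta}\Big),\qquad\tau=\frac\Delta{(d+K)H}.$$

**Algorithm 2** CP-VR

1. Initialize CP with $x_1=x^0$, $\lambda_0=\mu$ and temperature $\tau$. Set $y=\tilde x=x^0$, $U=0$ and $t=1$.
2. For $s=0,\dots,S-1$:
   - Put $B=\frac12(1+\beta)^s$, $m=\lceil6\beta\sqrt{\kappa+\eta B/\mu}\,\rceil$ and $a=2\beta B/m$. Compute $\nabla f(\tilde x)$.
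   - For $l=0,\dots,m-1$:
     - Put $Y_l=B(1+\beta l/m)$, $Y_l^+=Y_l+B/m+a$, and $\hat y=(Y_ly+\frac Bm\tilde x+ax_t)/Y_l^+$.
     - Include each $i\le n$ in a set $I$ independently with probability $1/m$.
     - Set $v_t=\nabla f(\tilde x)+\frac mn\sum_{i\in I}\big(\nabla f_i(\hat y)-\nabla f_i(\tilde x)\big)$ and $\hat v_t=v_t+\mu(x_t-\hat y)$.
     - Set $b^t=\Pi U$ and draw $k_t\sim\pi$ independently.
     - Obtain $z_t$ from CP with the request $\big(k_t,\ a,\ a(\hat v_t+\eta b^t_{k_t}),\ \mu a\big)$.
     - Update $y\leftarrow\hat y+a(z_t-x_t)/Y_l^+$ and $U_{k_t}\leftarrow U_{k_t}+a(z_t-x_t)$. Increase $t$ by one.
   - Replace $\tilde x$ by the average of the $m$ values of $y$ produced in this epoch.
3. Return $\hat x=(y+\tilde x)/2$.

An epoch uses at most $3n$ gradient calls in expectation, however many requests it makes.

Let $N$ be the total number of requests. Write $e_t=z_t-x_t$, $A=\sum_ta_t=T-1$ and $\bar z=\sum_ta_tz_t/A$. The number $N$ and the weights $a_t$ are deterministic. The algorithm has finitely many random outcomes, so all expectations below exist. We first treat $f$ and $r$ separately.

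**Lemma 2.** *Under Assumptions 1 and 2, $T\hat x=x^0+A\bar z$, and*

$$T\,\mathbb Ef(\hat x)\le f(x^0)+Af(x^*)+\mathbb E\sum_t\Big[a_t\langle\hat v_t,z_t-x^*\rangle-\frac{\lambda_t}2\|x^*-x_t\|^2+\Big(\frac{\Lambda_{t-1}}4-\eta a_t^2\Big)\|e_t\|^2\Big].$$

*Proof.* Consider an inner iteration that changes $y$ to $y^+$, and let $B'=(1+\beta)B$. By construction,

$$Y_l^+y^+=Y_ly+\frac Bm\tilde x+az_t,\qquad Y_l^+=Y_{l+1}+\frac{B'}m,\tag{11}$$

with $Y_0=B$ and $Y_m=B'$. Summing over the epoch gives

$$B'(y+\tilde x)_{\rm new}=B(y+\tilde x)_{\rm old}+a\sum z_t.$$

Summing over the epochs proves the first claim.

Let $D=f(\tilde x)-f(\hat y)-\langle\nabla f(\hat y),\tilde x-\hat y\rangle$. Smoothness bounds $f(y^+)$ by the tangent at $\hat y$ plus $\frac L2\|y^+-\hat y\|^2$. Expand the tangent using (11), and apply convexity at $y$ and strong convexity at $x^*$. Since $Y_l^+\ge B$, this gives

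$$Y_l^+f(y^+)\le Y_lf(y)+\frac Bm\big(f(\tilde x)-D\big)+\frac{La^2}{2B}\|e_t\|^2+a\Big[f(x^*)+\langle\nabla f(\hat y),z_t-x^*\rangle-\frac\mu2\|x^*-\hat y\|^2\Big].$$

Expanding the last square around $x_t$ gives

$$-\frac\mu2\|x^*-\hat y\|^2\le-\frac\mu2\|x^*-x_t\|^2+\mu\langle x_t-\hat y,z_t-x^*\rangle+\frac\mu2\|e_t\|^2.$$

Put $\zeta=\nabla f(\hat y)-v_t$. Given the past, $\zeta$ has mean zero, and (2) gives $\mathbb E\|\zeta\|^2\le2LmD/n$. Also,

$$a\langle\zeta,z_t-x^*\rangle\le a\langle\zeta,x_t-x^*\rangle+\frac{Bn}{2Lm^2}\|\zeta\|^2+\frac{La^2m^2}{2Bn}\|e_t\|^2.$$

The first term has mean zero, and the second has conditional mean at most $BD/m$. Hence

$$\mathbb E\,Y_l^+f(y^+)\le\mathbb E\Big[Y_lf(y)+\frac Bmf(\tilde x)+af(x^*)+a\langle\hat v_t,z_t-x^*\rangle-\frac{\lambda_t}2\|x^*-x_t\|^2+C\|e_t\|^2\Big],\tag{12}$$

where $C=2L\beta^2B/m^2+2L\beta^2B/n+\mu\beta B/m$. The choices of $m$ and $\beta$, together with $\Lambda_{t-1}\ge2\mu B$, give

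$$C+\eta a^2\le\mu B\Big(\frac{4\beta^2(\kappa+\eta B/\mu)}{m^2}+\frac{2\kappa\beta^2}n+\beta\Big)\le\mu B\Big(\frac19+\frac1{32}+\frac18\Big)\le\frac{\Lambda_{t-1}}4.$$

Now sum (12) in the same way as (11), using convexity of $f$ at each new snapshot and at $\hat x$. □

**Lemma 3.** *Let $\mathcal E=\mathbb E\sum_ta_t^2\|e_t\|^2$. Under (10),*

$$A\,\mathbb E\big[r(\bar z)-r(x^*)\big]\le\mathbb E\sum_ta_t\big[h_{k_t}(z_t)-h_{k_t}(x^*)+\eta\langle b^t_{k_t},z_t-x^*\rangle\big]+\eta\mathcal E+5\Delta.$$

*Proof.* For $K=1$ we have $\eta=0$, and the claim follows from convexity. Let $K\ge2$. Let $U$ be the final table and $b=\Pi U$.

Since $\sum_k\pi_kb_k^t=0$, the term $\langle b^t_{k_t},x_t-x^*\rangle$ has mean zero. Since $\Pi$ is an orthogonal projection,

$$a_t\langle b_{k_t}^t,e_t\rangle=\langle b^t,b^{t+1}-b^t\rangle,\qquad\|b^{t+1}-b^t\|\le a_t\|e_t\|.$$

Telescoping gives

$$\mathbb E\sum_ta_t\eta\langle b_{k_t}^t,z_t-x^*\rangle\ge\frac\eta2\mathbb E\|b\|^2-\frac\eta2\mathcal E.\tag{13}$$

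Let $z_{t,k}$ be the answer that round $t$ would produce if $k_t=k$. It is determined before $k_t$ is drawn and is used only in the analysis. Put $\bar z_k=\sum_ta_tz_{t,k}/A$. Convexity and Lipschitz continuity give

$$\mathbb E\sum_ta_th_{k_t}(z_t)\ge A\,\mathbb E\sum_k\pi_kh_k(\bar z_k)\ge A\,\mathbb Er(\bar z)-M\,\mathbb E\sum_k\|A\pi_k(\bar z_k-\bar z)\|.\tag{14}$$

Define $Z_k=\sum_ta_t(\mathbf 1_{k_t=k}-\pi_k)(z_{t,k}-x_t)$. Its summands are martingale differences, so

$$\sum_k\mathbb E\|Z_k\|^2\le\mathbb E\sum_{t,k}a_t^2\pi_k\|z_{t,k}-x_t\|^2=\mathcal E.$$

Moreover,

$$A\pi_k(\bar z_k-\bar z)=U_k-\pi_k\sum_jU_j-Z_k=b_k-\pi_k\sum_jb_j-Z_k.$$

The quantity subtracted in (14) is therefore at most

$$2M\sqrt K\,\mathbb E\|b\|+M\sqrt{K\mathcal E}\le\frac\eta2\mathbb E\|b\|^2+\frac\eta2\mathcal E+\frac{5KM^2}{2\eta}.$$

The last term is at most $5\Delta$. Adding (13) and (14) and using $\mathbb Eh_{k_t}(x^*)=r(x^*)$ proves the claim. □

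**Theorem 2 (CP-VR).** *Suppose that Assumptions 1 and 2 and the representation (10) hold, and that $0<\epsilon\le\Delta/2$. Then $\mathbb EF(\hat x)-F^*\le\epsilon$. The expected number of gradient calls is $\mathcal O((n+\sqrt{n\kappa})\log\frac\Delta\epsilon)$, and*

$$N=\mathcal O\Big(\sqrt\kappa\log\frac\Delta\epsilon+M\sqrt{\frac{K-1}{\mu\epsilon}}\Big),\qquad\mathbb E\sum_t(Q_t-2)=\mathcal O\big((d+K)H\big).$$

*Proof.* We first bound $V$. We have $\Lambda_N/\lambda_0=T$, $H\ge1$ and $(d+K)/d\le2K$. Therefore

$$\chi^2\le\frac{T^2M^2(d+K)H}{\mu\Delta d}\le2He^H\le e^{2H}.$$

It follows that $V\le3d+dH/2+2(d+K)H\le6(d+K)H$, so $\tau V\le6\Delta$.

Add Lemmas 2 and 3, and use $Tr(\hat x)\le r(x^0)+Ar(\bar z)$. The terms $\eta\mathcal E$ cancel, and the remaining sum is bounded by Theorem 1 with $u=x^*$. Since $\mu\|x^0-x^*\|^2\le2\Delta$, we obtain

$$T\,\mathbb E\big[F(\hat x)-F^*\big]+\frac\tau{2000}\,\mathbb E\sum_t(Q_t-2)\le\Delta+5\Delta+2\Delta+6\Delta=14\Delta.$$

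Both terms on the left are nonnegative. This proves the error bound and the bound on the extra calls.

There are $S=\mathcal O(\beta^{-1}\log\frac\Delta\epsilon)$ epochs, which gives the gradient count. Finally,

$$N\le S(1+6\beta\sqrt\kappa)+6\beta\sqrt{\eta/\mu}\sum_{s<S}(1+\beta)^{s/2}=\mathcal O\Big(\sqrt\kappa\log\frac\Delta\epsilon+\sqrt{\eta T/\mu}\Big),$$

because $1/\beta\le8\sqrt\kappa$. Substituting $\eta$ and $T\le16\Delta/\epsilon$ completes the proof. □

Suitable choices of (10) now give the announced bounds.

**Corollary 1.** *Suppose that Assumptions 1–3 hold and $0<\epsilon\le\Delta/2$. Let $N_0=G\sqrt{K/(\mu\epsilon)}$. Expected error $\epsilon$ is attained with, in expectation,*

$$\mathcal O\Big((n+\sqrt{n\kappa})\log\frac\Delta\epsilon\Big)\ \text{gradient calls and}\ \ \mathcal O\Big((d+K)\log\frac{(\kappa+N_0)\Delta}\epsilon+N_0\Big)\ \text{subgradient calls to the }r_k.$$

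*Proof.* Let $\rho=\min\{\frac12,\ N_0/(\sqrt\kappa\log\frac\Delta\epsilon)\}$. Use a representation with $K+1$ terms:

$$\pi_k=\frac{\rho w_kL_k}G,\quad h_k=\frac G{\rho L_k}r_k\quad(k\le K),\qquad\pi_{K+1}=1-\rho,\quad h_{K+1}=0.$$

Then $M=G/\rho$ and $N_0/\rho=\max\{2N_0,\sqrt\kappa\log\frac\Delta\epsilon\}$. Hence $N=\mathcal O(N_0/\rho)$ and $H=\mathcal O(\log((\kappa+N_0)\Delta/\epsilon))$.

Calls to $h_{K+1}$ need no oracle. The number of actual calls is thus at most

$$K+\sum_t(Q_t-2)+2\,\#\{t:k_t\le K\}.$$

The last term has mean $2\rho N=\mathcal O(N_0)$. □

Taking the single term $h_1=r$, with $M=G$, gives linear convergence in both oracles.

**Corollary 2.** *Suppose that Assumptions 1 and 2 hold, $r$ is any convex $G$-Lipschitz function, and $0<\epsilon\le\Delta/2$. Expected error $\epsilon$ is attained with the gradient count of Corollary 1 and, in expectation,*

$$\mathcal O\Big((d+\sqrt\kappa)\log\frac\Delta\epsilon+d\log\Big(1+\frac{G^2}{\mu\epsilon}\Big)\Big)$$

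*subgradient calls to $r$.*

When $\kappa\le d^2$, the losses are thus queried as often as by Katyusha with an exact proximal operator, and $r$ as often as by a single run of the method of centers of gravity.

**Corollary 3.** *Suppose that Assumption 3 holds and $X=GR/\epsilon\ge1$. Then $r$ can be minimized over $\{\|x\|\le R\}$ to expected error $\epsilon$ with an expected $\mathcal O((d+K)\log(2KX)+\sqrt KX)$ subgradient calls to the $r_k$.*

*Proof.* Replace $r_k$ by $r_k+L_k(\|x\|-R)_+$, and take $n=1$, $f=\frac\mu2\|x\|^2$ and $\mu=\epsilon/R^2$. Let $r^*$ be the minimum of the original $r$ on the ball, and let $x'$ be the projection of $x$ onto the ball. Then $r(x')\le F(x)$ for every $x$, and $r^*\le F^*\le r^*+\epsilon/2$. Apply Corollary 1 with $x^0=0$, $\Delta=GR$ and accuracy $\epsilon/2$, and project the output. □

## Lower Bounds

We now consider the problem of Corollary 3 with $w_k=1/K$ and $L_k=G$. Its *complexity* is the least worst-case expected number of subgradient calls that guarantees expected error at most $\epsilon$.

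For $X$ above an absolute constant, every randomized algorithm needs

$$\Omega(\min\{X^2,d\})\tag{15}$$

calls to minimize one $G$-Lipschitz convex function on the ball with probability $2/3$ (Nemirovski and Yudin 1983; Garg et al. 2021). Markov's inequality transfers this to expected error and cost. Taking identical components extends it to every $K$. Hence Corollary 3 is optimal up to its logarithm, among all randomized algorithms, whenever $\sqrt KX\le d\le X^2$.

For other accuracies we consider *linear-span methods*. These are randomized algorithms whose query points and output lie in the span of the subgradients received so far. They may choose component indices in any way.

**Theorem 3.** *Let $K\le d$, and let $X=GR/\epsilon$ exceed an absolute constant. The complexity of linear-span methods is $\Omega(\mathcal C)$ and $\mathcal O(\mathcal C\log(2KX))$, where*

$$\mathcal C=\min\{X^2,\ d+\sqrt KX,\ Kd\}.$$

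*Proof.* The first and third upper bounds come from the projected stochastic subgradient method and the method of centers of gravity. The second is Corollary 3. All three are linear-span methods. For the two centroid methods, induction shows that the current distribution is invariant under reflecting $x$ in the current span, so the $x$-part of its mean lies in that span.

If $K<16$ or $\sqrt KX<144d$, then $\mathcal C=\mathcal O(\min\{X^2,d\})$ and (15) applies. Otherwise put

$$q=\lfloor9d\sqrt K/X\rfloor+1\le K/8,\qquad m=\lfloor d/q\rfloor,\qquad b=\lfloor K/q\rfloor,\qquad\alpha=R/\sqrt d.$$

We use chains of differences, as Woodworth and Srebro (2016) do, but hide each link in a random component to save dimensions.

*The instance.* Label $qm$ coordinates as $x_{i,j}$, with $i\le q$ and $j\le m$, and set $x_{i,0}=\alpha$. Link $j$ of chain $i$ is the function

$$\big(x_{i,j-1}-x_{i,j}-\alpha/(4m)\big)_+.$$

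Give each chain its own group of $b$ components. Split the chain into consecutive blocks of $\lfloor b/2\rfloor$ links, with the last block possibly shorter. Assign each block to the group by an independent uniformly random injection.

Each component then holds at most $J=\lceil m/\lfloor b/2\rfloor\rceil\le5d/K$ links. Let $r_k$ be $G/(2\sqrt J)$ times the sum of its links. It is convex and $G$-Lipschitz. The minimum of $r$ on the ball is $0$, attained when all $x_{i,j}=\alpha$. If $x_{i,m}=0$, the links of chain $i$ sum to at least $3\alpha/4$.

*Progress of the algorithm.* Call the first unfound link of a chain its *frontier*. Declare a link *found* when its component is queried while it is the frontier.

By induction, all query points and the output are supported on the coordinates of found links. Indeed, links beyond a frontier vanish near every such point, and a frontier link affects an answer only when it is found.

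Consequently, when a link becomes the frontier, its location given the history is uniform over at least $b/2$ components. The probability that it is found within the next $b/8$ calls to its group is at most $1/4$.

Let $Q$ be the number of calls and $\nu$ the number of found links. At most $8Q/b$ links are found after a longer wait, and at most $\nu+q$ links ever become a frontier. Hence

$$\mathbb E\nu\le8\,\mathbb EQ/b+(\mathbb E\nu+q)/4.$$

Suppose that $\mathbb EQ\le qmb/64$. Then $\mathbb E\nu\le qm/6+q/3\le qm/3$, so at least $2q/3$ chains are incomplete in expectation. The expected error is at least

$$\frac G{2K\sqrt J}\cdot\frac{2q}3\cdot\frac{3\alpha}4\ge\frac{GRq}{9d\sqrt K}>\epsilon.$$

A correct method therefore has

$$\mathbb EQ>\frac{qmb}{64}\ge\frac{Kd}{256q}=\Omega\big(\min\{\sqrt KX,Kd\}\big).$$

Since $\sqrt KX\ge144d$, this is $\Omega(\mathcal C)$. □

## Conclusion

We have shown that the proximal steps of an accelerated VR method can be replaced by subgradient calls to convex Lipschitz components, at an additive cost of $\tilde{\mathcal O}(d+K)$ calls for the whole run. The smooth part retains its accelerated gradient complexity. For nonsmooth sums, the result is optimal up to a logarithm when $\sqrt KX\le d\le X^2$, and it determines the linear-span complexity up to a logarithm for all $K\le d$.

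We do not claim optimality for $K>d$, or for unrestricted algorithms outside the stated range. The constants are not optimized, and the moments in Algorithm 1 are assumed exact. Replacing them by samples, as Bertsimas and Vempala (2004) do for centers of gravity, is a natural next step.

## References

Alacaoglu, A.; Fercoq, O.; and Cevher, V. 2022. On the convergence of stochastic primal-dual hybrid gradient. *SIAM Journal on Optimization* 32(2).

Allen-Zhu, Z. 2017. Katyusha: The first direct acceleration of stochastic gradient methods. In *STOC*.

Bertsimas, D., and Vempala, S. 2004. Solving convex programs by random walks. *Journal of the ACM* 51(4).

Bubeck, S.; Klartag, B.; Lee, Y. T.; Li, Y.; and Sellke, M. 2020. Chasing nested convex bodies nearly optimally. In *SODA*.

Defazio, A. 2016. A simple practical accelerated method for finite sums. In *Advances in Neural Information Processing Systems*.

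Dong, S.; Jiang, H.; Lee, Y. T.; Padmanabhan, S.; and Ye, G. 2022. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. *arXiv:2208.03811*.

Garg, A.; Kothari, R.; Netrapalli, P.; and Sherif, S. 2021. No quantum speedup over gradient descent for non-smooth convex optimization. In *ITCS*.

Jacob, L.; Obozinski, G.; and Vert, J.-P. 2009. Group lasso with overlap and graph lasso. In *ICML*.

Johnson, R., and Zhang, T. 2013. Accelerating stochastic gradient descent using predictive variance reduction. In *Advances in Neural Information Processing Systems*.

Karlin, S.; Proschan, F.; and Barlow, R. E. 1961. Moment inequalities of Pólya frequency functions. *Pacific Journal of Mathematics* 11(3).

Kim, S., and Xing, E. P. 2009. Statistical estimation of correlated genome associations to a quantitative trait network. *PLoS Genetics* 5(8).

Lan, G. 2016. Gradient sliding for composite optimization. *Mathematical Programming* 159.

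Levin, A. Y. 1965. On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady* 6.

Liu, J.; Xu, L.; Guo, J.; and Sheng, X. 2019. Adaptive proximal average based variance reducing stochastic methods for optimization with composite regularization. In *AAAI*.

Lovász, L., and Vempala, S. 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30(3).

McMahan, H. B. 2011. Follow-the-regularized-leader and mirror descent: Equivalence theorems and L1 regularization. In *AISTATS*.

Nemirovski, A., and Yudin, D. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.

Otto, F., and Villani, C. 2000. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis* 173(2).

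Prékopa, A. 1973. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34.

van der Hoeven, D.; van Erven, T.; and Kotłowski, W. 2018. The many faces of exponential weights in online learning. In *COLT*.

Woodworth, B., and Srebro, N. 2016. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems*.

Yu, Y.-L. 2013. Better approximation and faster algorithm using the proximal average. In *Advances in Neural Information Processing Systems*.
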